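\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ua}{\underline a}
\newcommand{\ud}{\underline d}
\newcommand{\ue}{\underline e}
\newcommand{\ui}{\underline i}
\newcommand{\uk}{\underline k}
\newcommand{\ux}{\underline x}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\safe}{\texttt{SAFE}}
\newcommand{\unsafe}{\texttt{UNSAFE}}
\newcommand{\breach}{\textsf{BReach}}
\newcommand{\agg}{\textsf{AggSafe}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\role}{\mathit{role}}
\newcommand{\key}{\mathit{key}}
\newcommand{\ord}{\mathit{ord}}
\newcommand{\cfg}{\mathit{cfg}}
\newcommand{\nxt}{\mathit{next}}

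\title{Relational Action Bases with Aggregates:\\
Sound Safety Verification, Termination from Invariants, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relational action bases (RABs) model processes that update an unbounded relational memory using arithmetic and universal guards. Their backward reachability procedure may report spurious unsafe traces, and it proves safety only when a universal invariant exists. We give an effective, fully sound and complete procedure, which proves safety exactly when an \emph{aggregate invariant} exists. Such invariants combine arbitrary universal formulae with linear constraints on sums and counts, grouped along one hierarchy of keys. Each constraint concerns a single group, and the summed quantities are typed separately from the other data. The result covers all RABs, their extension with aggregate guards, and every data theory with decidable quantifier-free satisfiability. The procedure verifies an RAB that has no first-order safety invariant, even with global sums. The hierarchy is necessary: for a fixed family of grouping keys, a sound procedure with this guarantee exists if and only if the keys form a chain. Finally, for systems whose actions respect a static hierarchy, we decide safety over runs with boundedly many actions per group.
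\end{abstract}

\section{Introduction}

Dynamic systems whose states are relational databases are a common model for business processes, action theories and nets with identifiers. Their parameterized safety problem asks whether the undesired states are unreachable for every content of a read-only database and every size of the working memory. The problem is undecidable. Procedures are therefore compared by which of their answers can be trusted, and by the inputs on which an answer is certain to come.

Two lines of research bear on this question. The first builds on universal invariants. Extending relational artifact systems \cite{CGGMR}, Ghilardi, Gianola, Montali and Rivkin \cite{GGMR} introduced \emph{relational action bases} (RABs), which have arithmetic and universal guards. Their main theorem states that the backward search \breach{} is effective, partially sound and complete. Partial soundness means that an \unsafe{} answer may be spurious. They also show that \unsafe{} is never returned if a safety universal invariant exists, although the search may then diverge. Conversely, every \safe{} answer yields such an invariant. Related guarantees hold for the algorithms of \cite{KBIRS,RCGM}, and the existence of a universal invariant is decidable under well-quasi-ordering assumptions \cite{PISKS}.

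The second line adds counting and summation. Decision procedures are known for multisets \cite{PK}, for flat array formulae with cardinalities \cite{AGP}, and for pointwise array constraints with sums \cite{Raya}. These logics lack universal formulae that relate several arbitrary tuples, and they have no grouping. Cardinalities and universal quantifiers are combined in \cite{GBR} through an incomplete axiomatization. Universal formulae with sums are decidable for one summed function without addition and order, and undecidable in general \cite{ERIKS}. Nested equivalence relations, which underlie grouping, have been studied in two-variable logic \cite{FKM}.

Neither line covers a statement such as ``order keys are unique, and every order stores the number of its pending items''. Yet statements of this kind are often the reason why a process with universal guards is safe.

Our first contribution is a logic that expresses them and has a decidable satisfiability problem (Theorem~\ref{thm:sat}). It allows arbitrary universal formulae over the data, together with linear constraints on sums and counts over the classes of nested equivalence relations. Each constraint concerns one class, and the quantities that occur in it, called \emph{measures}, are typed separately from the data.

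The second contribution strengthens the main theorem of \cite{GGMR}. We give a procedure that is effective, \emph{sound} and complete, and that returns \safe{} exactly when a safety invariant exists in this logic (Theorem~\ref{thm:main}). It applies to every RAB and, when no measures are declared, reproduces every correct answer of \breach. It also admits aggregate guards, and it needs no cover computation. Soundness and completeness alone are easy to obtain, since unsafe traces can be tested \cite{GGMR}. Searching through candidate invariants is also a standard idea \cite{Mon}. What is new is the class of invariants for which the search can be carried out.

The third contribution locates this guarantee. It holds for an RAB on which \breach{} answers spuriously and which has no first-order safety invariant, even with global sums (Proposition~\ref{prop:sep}). On the other hand, \emph{no} sound procedure offers the guarantee for two incomparable grouping keys, or for any of three small relaxations of the rules on measures (Theorem~\ref{thm:opt}).

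Last, the logic gives a decidability result that assumes no invariant. For systems whose actions respect a static hierarchy, safety is decidable over the runs with a given bound on the number of actions per group (Theorem~\ref{thm:layer}).

\section{The Need of Aggregates}

A universal sentence stays true when tuples are dropped from the memory. The following modeling patterns depend on properties that do not.

\smallskip\noindent\textbf{Stored counts and totals.}
A parent tuple often stores the number of its children or the sum of their amounts. A universal guard inspects the children themselves. To relate the outcome of the guard to the stored value, an invariant needs one equation for each parent.

\smallskip\noindent\textbf{References between tuples.}
The statement that every item belongs to an existing order has the form $\forall\exists$. It can be written with a count: among the tuples that share the key of an item, at least one is an order.

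\smallskip\noindent\textbf{Aggregate guards.}
Actions may require that a majority has approved, or that the costs of an order stay within its budget. RABs have no such guards, and we add them.

\section{Preliminaries}

A \emph{data domain} is a class $\cD$ of structures over a computable many-sorted signature $\Sigma$, such that it is decidable whether a quantifier-free formula is satisfiable in some member of $\cD$. We fix one throughout.

The main example is the class of instances of a \emph{static DB schema} \cite{GGMR,CGGMR}. Such a schema has finite id sorts, value sorts, constants, relations, and unary functions subject to $x=\mathsf{undef}\leftrightarrow f(x)=\mathsf{undef}$. It also has a sort for linear integer or real arithmetic (LIA or LRA). Every sort has a constant and can be made arbitrarily large. In \cite{GGMR}, numbers cannot be arguments of database symbols. Our positive results do not need this restriction, and they apply to nonlinear real arithmetic as well.

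A \emph{linear atom} is an equality, inequality or congruence between linear terms with integer coefficients. A subset of $\mathbb R^m$ is \emph{mixed} if it is first-order definable in $(\mathbb R,\mathbb Z,+,\le)$. This structure has a decidable theory \cite{Wei}. We write $X^*$ for the set of finite sums of elements of $X$, including $0$.

Every mixed set is a finite union of sets $C+P^*$, where $P\subseteq\mathbb Z^m$ is finite and $C$ is given by finitely many strict or weak linear inequalities with integer coefficients \cite[Section~3]{BFL}. Such a presentation can be found by enumeration, as the theory is decidable. It follows that mixed sets are effectively closed under star, as in \cite{PK}. Indeed, $(X\cup Y)^*=X^*+Y^*$, and by convexity
\[
(C+P^*)^*=\{0\}\cup\bigcup_{n\ge1}(nC+P^*),
\]
where $nC$ is defined by multiplying the right-hand sides of the inequalities by $n$.

We use two further classical facts. A first-order property of finite words effectively defines a regular language \cite{Buc}. The finite multisets over a well-quasi-order are well-quasi-ordered by injective domination \cite{Hig}.

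\section{Relational Action Bases with Aggregates}
\label{sec:model}

\subsection{Aggregate formulae}

A \emph{memory schema} has finitely many variables $\ux$ and components $\ua$. Each is either a \emph{data} symbol, with a sort of $\Sigma$, or a \emph{measure}, with values in $\mathbb Z$ or $\mathbb R$. Data symbols may be numeric too. A \emph{state} consists of a structure in $\cD$, a finite nonempty set $E$ of indexes, a value for each variable, and a value $a[k]$ for each component $a$ and each $k\in E$. We also call indexes \emph{tuples}.

A \emph{hierarchy} is a list $\sim_1,\dots,\sim_h$, with $h\ge0$, of quantifier-free formulae in two index variables and without measures, which define equivalence relations ${\sim_1}\supseteq\dots\supseteq{\sim_h}$ in every state. A \emph{key} is a set $K$ of data components, and $i\sim_K k$ stands for $\bigwedge_{a\in K}a[i]=a[k]$. A chain of keys $K_1\subseteq\dots\subseteq K_h$ gives a hierarchy.

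\begin{definition}\label{def:formula}
An \emph{aggregate formula} over a hierarchy has the form $\exists\ue,\ud\,\forall\ui\,\psi$. Here $\ue$ and $\ui$ are index variables, and the $\ue$ are called \emph{parameters}. The $\ud$ are additional data or measure variables. The formula $\psi$ is a Boolean combination of atoms of four kinds.
\begin{enumerate}
\item \emph{Data atoms} are equalities between index variables, and $\Sigma$-atoms over data variables and terms $a[j]$ with $a$ a data component. They may mention any number of index variables.
\item \emph{Tuple atoms} in $i$ are linear atoms over the terms $c[i]$, where $c$ ranges over the measure components and $i$ is a single index variable.
\item \emph{Global atoms} are linear atoms over measure variables, terms $c[e]$ with $c$ a measure component and $e$ a parameter, and \emph{sums} $\sum_k[\beta]\,t$.
\item \emph{Group atoms} of level $\ell$ in $i$ are linear atoms over \emph{grouped sums} $\sum_{k\sim_\ell i}[\beta]\,t$, all with the same $\ell$ and the same $i$.
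\end{enumerate}
In both kinds of sum, the \emph{summand} $t$ is a linear term over the measures $c[k]$, possibly with a constant part. The \emph{filter} $\beta$ is a Boolean combination of data atoms and of tuple atoms in $k$, and its only index variables are $k$ and parameters. The sum adds $t$ over those $k$ in its range that satisfy $\beta$. A formula without group atoms is \emph{plain}.
\end{definition}

Counts are sums with $t=1$. After renaming bound variables, the aggregate formulae over one hierarchy are closed under conjunction and disjunction. A plain formula can sum over the group of a parameter $e$, by putting $k\sim e$ into the filter. It can do so for several unrelated groupings at once.

\subsection{Transitions}

\begin{definition}
An \emph{RAB with aggregates} $\cS$ consists of a memory schema, a plain initial formula $\iota(\ux,\ua)$ and a plain transition formula $\tau(\ux,\ua,\ux',\ua')$. The structure in $\cD$ and the set $E$ stay fixed during a run. An \emph{unsafe formula} is a plain formula $\upsilon(\ux,\ua)$.
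\end{definition}

In an RAB of \cite{GGMR}, the initial formula assigns constants, and the unsafe formula is existential. A transition chooses indexes and data, tests a quantifier-free guard and a guard $\forall k\,\gamma_u$, and performs case-defined updates. Unfolding the cases, and reading $a'=\lambda y.G$ as $\forall y\;a'[y]=G$, gives a plain formula without measures. So every RAB is an RAB with aggregates. Finiteness of $E$ loses nothing, since an unsafe run of an RAB restricts to the indexes chosen by its existential quantifiers, together with one index of each memory sort.

Several memory sorts are merged into their disjoint union. A numeric component that is never updated records the sort, and quantifiers are relativized. The initial formula requires each sort to be nonempty. This requirement is inductive and is a conjunction of global atoms, so we add it to every invariant.

Numeric symbols of an RAB may also be declared to be measures, as long as $\iota$, $\tau$ and $\upsilon$ remain plain. For this purpose an update of one tuple is written $c'[e]=t\wedge\forall k\,(k\ne e\to c'[k]=c[k])$. A safety problem of \cite{GGMR} with such a declaration, possibly empty, is called \emph{ordinary}.

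\begin{example}\label{ex:orders}
The ordinary RAB $\cS_o$ manages orders and their items. Its database has one id sort, whose only constant is $\mathsf{undef}$. The memory has an integer data component $\role$, with four named values $\mathtt{free}$, $\mathtt{open}$, $\mathtt{closed}$ and $\mathtt{item}$. It also has an id-valued component $\key$ and an integer measure component $n$. Initially every tuple is $(\mathtt{free},\mathsf{undef},0)$. There are four transitions.
\begin{itemize}
\item \emph{Open} chooses a free $e$ and an id $d$ with $\forall k\;\key[k]\ne d$, and sets $e$ to $(\mathtt{open},d,0)$.
\item \emph{Add} chooses an open $e$ and a free $f$, makes $f$ an item with key $\key[e]$, and increments $n[e]$.
\item \emph{Ship} chooses an open $e$ and an item $f$ with the same key, makes $f$ free, and decrements $n[e]$.
\item \emph{Close} chooses an open $e$ with $\forall k\,\neg(\role[k]=\mathtt{item}\wedge\key[k]=\key[e])$, and makes it closed.
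\end{itemize}
The unsafe formula is $\upsilon_o:=\exists e\,(\role[e]=\mathtt{closed}\wedge n[e]\ne0)$.
\end{example}

\section{Parameterized Safety Verification}
\label{sec:safety}

The system $\cS$ is \emph{safe} w.r.t.\ $\upsilon$ if, for every $n\ge0$, the plain formula
\begin{equation}\label{eq:unroll}
\iota(\ux^0,\ua^0)\wedge\bigwedge_{j<n}\tau(\ux^j,\ua^j,\ux^{j+1},\ua^{j+1})\wedge\upsilon(\ux^n,\ua^n)
\end{equation}
is unsatisfiable.

\begin{definition}
A sentence $\phi$ over the memory schema is a \emph{safety invariant} for $(\cS,\upsilon)$ if $\iota\models\phi$, $\phi\wedge\tau\models\phi'$, and $\phi\wedge\upsilon$ is unsatisfiable. It is a \emph{safety aggregate invariant} if, in addition, it is an aggregate formula $\forall\ui\,\psi$, without existential prefix, over some hierarchy.
\end{definition}

The hierarchy belongs to the invariant. It is not part of the input, and transitions may change the keys of all tuples at once.

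\smallskip\noindent\textbf{Satisfiability tests.}
All tests made by our procedure are instances of the following result.

\begin{theorem}\label{thm:sat}
Over every data domain, satisfiability of an aggregate formula over a hierarchy is decidable.
\end{theorem}

\begin{proof}[Sketch]
The full proof is in Appendix~\ref{app:safety}. We summarize a state by a colored forest. The data and the measures interact only through this forest. The conditions on the data survive the removal of tuples. The conditions on the measures do not, but they have finitely many minimal forests, and these can be computed. It is enough to test the data conditions on forests up to their size.
\end{proof}

\noindent\textbf{Safety verification procedure.}
A \emph{template} consists of a hierarchy, index variables $\ui$, and a finite set $\Pi$ of atoms allowed in a sentence $\forall\ui\,\psi$ over that hierarchy. A \emph{cube} is a conjunction that contains each atom of $\Pi$ either positively or negatively. For a set $B$ of cubes, put
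\[
\Inv(B):=\forall\ui\bigwedge_{C\in B}\neg C .
\]
The procedure \agg{} fixes an enumeration of all templates. For $n=0,1,2,\dots$ it executes the following round, using the $n$-th template.
\begin{enumerate}
\item If \eqref{eq:unroll} is satisfiable, return \unsafe.
\item Let $B$ be the set of cubes $C$ such that $\iota\wedge\exists\ui\,C$ is unsatisfiable.
\item While $\Inv(B)\wedge\tau\wedge(\exists\ui\,C)'$ is satisfiable for some $C\in B$, remove such a $C$ from $B$.
\item If $\Inv(B)\wedge\upsilon$ is unsatisfiable, return $(\safe,\Inv(B))$.
\end{enumerate}
Line~3 tests the \emph{exact} preimage of a cube, so universal guards are never weakened. Lines~2--4 follow Houdini \cite{FL} and indexed predicate abstraction \cite{LB}. Exhausting a sequence of finite languages to obtain termination follows \cite{JM}.

\smallskip\noindent\textbf{Meta-properties.}
We use the terminology of \cite{GGMR}. A procedure is \emph{effective} if all its steps are computable. It is \emph{sound} if all its answers are correct, and \emph{partially sound} if its \safe{} answers are correct. It is \emph{complete} if it returns \unsafe{} on every unsafe input. Our main result is the following.

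\begin{theorem}\label{thm:main}
Over every data domain, \agg{} is effective, sound and complete for RABs with aggregates. It returns \safe{} if and only if a safety aggregate invariant exists.
\end{theorem}

The delicate test is the one in Line~3. It involves the groups before and after a transition, and these need not be nested in each other. However, the later groups are inspected only at the finitely many witnesses of $\exists\ui$. Their sums therefore become global sums, and a single hierarchy remains.

\begin{corollary}\label{cor:dom}
On an RAB of \cite{GGMR} with no declared measures, \agg{} returns \safe{} whenever a safety universal invariant exists. It returns every correct answer that \breach{} returns.
\end{corollary}

\breach{} lacks the first property. If $x$ starts at $0$ and is repeatedly incremented, the backward search from $x=-1$ diverges, although $x\ge0$ is a safety invariant. An RAB has finitely many measure declarations, so \agg{} can be run on all of them in parallel. This keeps the guarantee of the corollary and adds that of every other declaration.

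\section{Safety Aggregate Invariants}
\label{sec:inv}

We first show that aggregate invariants prove more than universal ones, and that grouping is needed for this.

\begin{example}\label{ex:inv}
For $\cS_o$, let $\ord(i)$ say that $i$ is open or closed, and let $\sim$ be equality of keys. Let $\phi_o$ be the universal closure of the conjunction of
\begin{gather*}
\ord(i)\wedge\ord(j)\wedge i\sim j\to i=j,\qquad
\role[i]=\mathtt{closed}\to n[i]=0,\\
\sum_{k\sim i}[\ord(k)]\,n[k]=\sum_{k\sim i}[\role[k]=\mathtt{item}]\,1 .
\end{gather*}
It holds initially and excludes $\upsilon_o$. Free tuples contribute to neither sum. \emph{Open} creates a new group in which both sums are $0$. \emph{Add} and \emph{Ship} change both sums of one group by the same amount. When \emph{Close} fires, the right-hand sum is $0$ and $e$ is the only order of its group, so $n[e]=0$. Hence $\phi_o$ is a safety aggregate invariant.
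\end{example}

\begin{proposition}\label{prop:sep}
On $(\cS_o,\upsilon_o)$, \agg{} returns \safe{} and \breach{} returns \unsafe. No first-order sentence is a safety invariant for this problem, even if it may use sums $\sum_k[\beta]\,t$ whose filters have no free variable other than $k$.
\end{proposition}

We next ask whether the restrictions of Definition~\ref{def:formula} could be lifted by a different method. Call a class of sentences \emph{searchable} if some partially sound procedure returns \safe{} on every ordinary safety problem that has a safety invariant in the class. For a finite family $\cK$ of keys, \emph{$\cK$-sentences} are defined like aggregate sentences $\forall\ui\,\psi$, except that each group atom may use any one relation $\sim_K$ with $K\in\cK$.

\begin{theorem}\label{thm:opt}
Let the data domain consist of the instances of a static DB schema.
\begin{enumerate}
\item[(a)] The class of $\cK$-sentences is searchable if and only if $\cK$ is a chain under inclusion.
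\item[(b)] Suppose that the arithmetic is LIA. The class of plain sentences $\forall\ui\,\psi$ ceases to be searchable once atoms of any one of the forms
\[
c[i]=z,\qquad c[i]=c[j],\qquad c[i]=a[i]
\]
are admitted. Here $i,j$ are universally quantified, $c$ is a measure component, $z$ is a measure variable, and $a$ is an integer data component.
\end{enumerate}
\end{theorem}

These negative results exclude every procedure, whether or not it checks or even produces an invariant. The constructions adapt known sources of undecidability: $\forall\exists$ invariants over finite structures \cite{FPISS} for (a), and sums of constant arrays \cite{ERIKS,Raya} for (b).

\section{A Decidable Case}
\label{sec:layer}

In many processes each object takes only a few actions, while the number of objects is unbounded. For example, each bidder bids once, above all earlier bids in the same auction, and each auction closes once, when its deposits reach a threshold. Theorem~\ref{thm:sat} can handle all runs of such a process at once.

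Fix a hierarchy whose formulae mention no memory variables, and only components that $\tau$ never changes. Let $\sim_0$ be the total relation.

\begin{definition}\label{def:layer}
An RAB with aggregates is \emph{layered} over the hierarchy if $\tau$ is a finite disjunction of plain formulae, each assigned a level $\ell\in\{0,\dots,h\}$. Disjuncts of level $0$ are unrestricted. A disjunct of level $\ell\ge1$ has the form
\[
\exists\ue,\ud\,\Big(\bigwedge_r e_r\sim_\ell e_1\;\wedge\;\ux'=\ux\;\wedge\;\forall k\,(k\not\sim_\ell e_1\to\ua'[k]=\ua[k])\;\wedge\;\forall\uk\,\gamma\Big),
\]
where $\gamma$ mentions no measure variable of the memory, and every filter in $\gamma$ has $k\sim_\ell e_1$ as a conjunct. The \emph{site} of such a step is $\ell$ together with the $\sim_\ell$-class of $e_1$. All steps of level $0$ share one site. A run is \emph{$b$-bounded} if it has at most $b$ steps at each site.
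\end{definition}

The guard $\forall\uk\,\gamma$ ranges over the whole memory and may use the full data theory. The number of sites, and hence the length of a $b$-bounded run, is in general unbounded.

\begin{theorem}\label{thm:layer}
Over every data domain, it is decidable, given a layered RAB with aggregates, an unsafe formula $\upsilon$ and a number $b$, whether some $b$-bounded run reaches $\upsilon$. In particular, safety is decidable when a $b$ is given for which all runs are $b$-bounded.
\end{theorem}

\section{Conclusions}

Safety of RABs can be verified without spurious answers, and with termination guaranteed by any invariant that combines universal formulae with hierarchically grouped sums of measures. Among fixed families of grouping keys, chains are exactly those for which this is possible. Our results concern computability. The size bound behind Theorem~\ref{thm:sat} comes from a well-quasi-ordering argument, we prove no complexity bound, and we have not implemented the procedure. The next steps are to determine the complexity of invariant checking and to select templates from spurious traces of \breach.

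\appendix
\section{Appendix}

\subsection{Results from Section~\ref{sec:safety}}
\label{app:safety}

We begin with Theorem~\ref{thm:sat}. Fix an aggregate formula over $\sim_1,\dots,\sim_h$, and treat its existential variables as free. A tuple atom in a parameter counts as a global atom. In every global atom, replace each $c[e]$ by $\sum_k[k=e]\,c[k]$. Global atoms do not depend on $\ui$, so we can split into finitely many cases according to their truth values. It remains to decide a formula
\[
\Phi:=\Gamma\wedge\forall\ui\,\psi,
\]
where $\Gamma$ is a conjunction of global literals and $\psi$ contains no global atom. Measure variables occur only in $\Gamma$.

Let $(\beta_1,t_1),\dots,(\beta_m,t_m)$ list the filter--summand pairs of all sums and grouped sums in $\Phi$. Let $A$ consist of the tuple and group atoms of $\psi$, all atoms of the filters, and the atom $k=e$ for each parameter $e$. We regard each member of $A$ as a property of one index. A \emph{color} is a truth assignment to $A$. For each color $\chi$ and level $\ell$ we define the following mixed subsets of $\mathbb R^m$.
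\begin{itemize}
\item Consider the values of the measure components of one tuple that give the tuple atoms of $A$ the truth values prescribed by $\chi$. Each yields a vector $w$, with $w_j=t_j$ if $\chi$ makes $\beta_j$ true and $w_j=0$ otherwise. $W_\chi$ is the set of these vectors.
\item $L_{\chi,\ell}$ is the set of $v$ that give the group atoms of level $\ell$ the truth values prescribed by $\chi$, when $v_j$ replaces the grouped sum of $(\beta_j,t_j)$.
\item $G$ is the set of $v$ for which $\Gamma$ holds under some values of the measure variables, when $v_j$ replaces the sum of $(\beta_j,t_j)$.
\end{itemize}

A \emph{shape} is a finite nonempty set $E$ with a color $\chi(k)$ for each $k\in E$ and equivalence relations ${\approx_1}\supseteq\dots\supseteq{\approx_h}$. A \emph{subshape} is the restriction to a nonempty subset, and an \emph{embedding} is an isomorphism onto a subshape.

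A shape is \emph{measure-feasible} if:
\begin{itemize}
\item[(M1)] for each parameter $e$, exactly one element has a color that makes $k=e$ true;
\item[(M2)] there are weights $w(k)\in W_{\chi(k)}$ with $\sum_{k\in E}w(k)\in G$ and $\sum_{k\approx_\ell i}w(k)\in L_{\chi(i),\ell}$ for all $i\in E$ and $1\le\ell\le h$.
\end{itemize}
It is \emph{data-feasible} if there are a structure in $\cD$, values of the data variables, values of the data components on $E$, and values of the parameters in $E$, such that:
\begin{itemize}
\item[(D1)] each formula $\sim_\ell$ defines $\approx_\ell$;
\item[(D2)] at each element, the data atoms of $A$ have the truth values prescribed by its color;
\item[(D3)] $\forall\ui\,\psi$ holds when the tuple and group atoms are evaluated by the colors.
\end{itemize}

\begin{lemma}\label{lem:split}
$\Phi$ is satisfiable if and only if some shape is both measure-feasible and data-feasible.
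\end{lemma}

\begin{proof}
Given a model, color each index by the atoms of $A$ that hold there, and let $\approx_\ell$ be the relation defined by $\sim_\ell$. Let $w_j(k)$ be the value of $t_j$ at $k$ if $\beta_j$ holds at $k$, and $0$ otherwise. All five conditions hold.

Conversely, take the data and the parameters from data-feasibility. At each $k$, choose measure values that witness $w(k)\in W_{\chi(k)}$. Choose the measure variables to witness $\sum_k w(k)\in G$. These choices affect no data atom. The tuple atoms now agree with the colors, and by (D2) so do the filters. Hence the actual contribution of $k$ to a sum of $(\beta_j,t_j)$ is $w_j(k)$. It follows that $\Gamma$ holds. By (D1) and (M2), the group atoms agree with the colors as well. Now (D3) gives $\forall\ui\,\psi$.
\end{proof}

\begin{lemma}\label{lem:restrict}
Both kinds of feasibility are decidable for a given shape. A measure-feasible subshape of a data-feasible shape is data-feasible.
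\end{lemma}

\begin{proof}
For a given shape, (M1) is checked directly and (M2) is a sentence about $(\mathbb R,\mathbb Z,+,\le)$. For data-feasibility, try all values of the parameters, expand the index quantifiers over $E$, and replace each $a[k]$ by a fresh variable. Then (D1)--(D3) form a quantifier-free $\Sigma$-formula.

In a data-feasible shape, (D2) says that the only element whose color makes $k=e$ true is the value of $e$. So a subshape that satisfies (M1) contains the values of all parameters. Restrict the data components to it and keep the remaining data. Conditions (D1)--(D3) are universal and the colors are unchanged, so the conditions still hold.
\end{proof}

The next lemma treats the measures one level at a time. Its alternation of star and intersection is that of arithmetic with nested stars \cite{HZ}.

\begin{lemma}\label{lem:avoid}
Given finitely many shapes, it is decidable whether there is a measure-feasible shape into which none of them embeds.
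\end{lemma}

\begin{proof}
We encode shapes as words over the colors and separators $\mathsf{end}_1,\dots,\mathsf{end}_h$. A \emph{block} of level $h+1$ is a color. For $1\le\ell\le h$, a block of level $\ell$ is a nonempty sequence of blocks of level $\ell+1$, followed by $\mathsf{end}_\ell$. A \emph{code} is a nonempty sequence of blocks of level $1$. It represents the shape whose elements are its color positions, two of which are $\approx_\ell$-related if no $\mathsf{end}_\ell$ lies between them. Every shape has a code, up to isomorphism.

On codes, condition (M1) and the absence of the given shapes are first-order properties. Take a finite automaton for their conjunction. We must decide whether it accepts a code that satisfies (M2).

Call a weighting of a block of level $\ell$ \emph{admissible} if $w(k)\in W_{\chi(k)}$ for all its elements $k$, and $\sum_{k\approx_j i}w(k)\in L_{\chi(i),j}$ for all its elements $i$ and all $\ell\le j\le h$. For states $p,q$ and a set $U$ of colors, let $X^\ell_U(p,q)$ be the set of total weights of admissibly weighted blocks of level $\ell$ that use only colors in $U$ and lead from $p$ to $q$. Define $Y^\ell_U(p,q)$ in the same way for nonempty sequences of such blocks. We show by downward induction on $\ell$ that all these sets are effectively mixed.

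The set $X^{h+1}_U(p,q)$ is the union of the $W_\chi$ with $\chi\in U$ and $p\xrightarrow{\chi}q$.

The blocks of a sequence are weighted independently. So $Y^\ell_U(p,q)$ is the set of sums along nonempty paths from $p$ to $q$, in the graph whose edge $(r,s)$ is labeled by $X^\ell_U(r,s)$. Kleene's state elimination computes it using union, sum and star, which preserve mixed sets effectively.

Finally, for $\ell\le h$,
\[
X^\ell_U(p,q)=\bigcup_{V\subseteq U}\ \bigcup_{r\xrightarrow{\mathsf{end}_\ell}q}
\Big(Y^{\ell+1}_V(p,r)\cap\bigcap_{\chi\in V}L_{\chi,\ell}\Big).
\]
Indeed, the only new condition at level $\ell$ is that the total weight lies in $L_{\chi,\ell}$ for each color $\chi$ of the block. For the inclusion from left to right, let $V$ be the set of these colors. For the converse, note that $V$ contains them.

The answer is positive exactly when $Y^1_U(p,q)\cap G\ne\emptyset$ for some initial $p$ and final $q$, where $U$ is the set of all colors. This is decidable.
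\end{proof}

We now compute a size bound by the method of Valk and Jantzen \cite{VJ}.

\begin{lemma}\label{lem:bound}
One can compute $N$ such that every measure-feasible shape has a measure-feasible subshape with at most $N$ elements.
\end{lemma}

\begin{proof}
For $N=1,2,\dots$, list up to isomorphism the measure-feasible shapes with at most $N$ elements, using Lemma~\ref{lem:restrict}. Use Lemma~\ref{lem:avoid} to test whether some measure-feasible shape embeds none of them. Stop when there is no such shape. The current $N$ then has the required property.

It remains to prove termination. A shape is an $(h+1)$-fold nested finite multiset over the finite set of colors, and iterated injective domination yields an embedding of shapes. By Higman's theorem, embedding is a well-quasi-order. So there are, up to isomorphism, finitely many minimal measure-feasible shapes, and every measure-feasible shape embeds one of them. The search stops once $N$ bounds their sizes.
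\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Compute $N$ by Lemma~\ref{lem:bound}. A shape that is feasible in both senses has a measure-feasible subshape with at most $N$ elements. This subshape is data-feasible by Lemma~\ref{lem:restrict}. By Lemma~\ref{lem:split}, $\Phi$ is therefore satisfiable if and only if some shape with at most $N$ elements is feasible in both senses. There are finitely many such shapes up to isomorphism, and each can be tested.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Effectiveness.} If a list of formulae fails to be a hierarchy, at most three indexes witness the failure. This reduces to quantifier-free satisfiability in $\cD$, so the templates can be enumerated.

Let $C$ be a cube. In $\exists\ui\,C$ the variables $\ui$ are parameters, so each grouped sum $\sum_{k\sim_\ell i}[\beta]\,t$ can be written as the sum $\sum_k[k\sim_\ell i\wedge\beta]\,t$. Thus $\exists\ui\,C$ and its primed copy are plain. Every formula tested in Lines~1--4 is therefore a conjunction of plain formulae and at most one formula $\Inv(B)$. It is an aggregate formula over the unprimed hierarchy of the template, and Theorem~\ref{thm:sat} applies. Since $B$ is finite and only shrinks, every round terminates.

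\emph{Soundness.} An \unsafe{} answer comes with a model of \eqref{eq:unroll}. Suppose that \safe{} is returned. Line~2 ensures $\iota\models\Inv(B)$, and removing cubes preserves this. The exit from Line~3 gives $\Inv(B)\wedge\tau\models\Inv(B)'$. With Line~4, $\Inv(B)$ is a safety aggregate invariant, so $\cS$ is safe.

\emph{Completeness.} If $\cS$ is unsafe, \eqref{eq:unroll} is satisfiable for some $n$. By soundness no round returns \safe, so \unsafe{} is returned by round $n$.

\emph{Termination from an invariant.} Let $\phi=\forall\ui\,\psi$ be a safety aggregate invariant. Then \unsafe{} is never returned. Unless the procedure has already returned \safe, it reaches the template formed by the hierarchy, variables and atoms of $\phi$. Let $B_\phi$ be the set of cubes that propositionally falsify $\psi$, so that $\phi\equiv\Inv(B_\phi)$. Since $\iota\models\phi$, we have $B_\phi\subseteq B$ after Line~2. As long as this inclusion holds, $\Inv(B)\models\phi$, and hence $\Inv(B)\wedge\tau\models\phi'$. So Line~3 never removes a cube of $B_\phi$. At Line~4 we still have $\Inv(B)\models\phi$, and \safe{} is returned.
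\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
A safety universal invariant of \cite{GGMR} consists of data atoms. With the convention on memory sorts from Section~\ref{sec:model}, it is a safety aggregate invariant. If \breach{} returns \safe, the negation of its fixpoint is a safety universal invariant \cite[Appendix]{GGMR}. Correct \unsafe{} answers are covered by completeness.
\end{proof}

\subsection{Results from Section~\ref{sec:inv}}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
\agg{} returns \safe{} by Example~\ref{ex:inv} and Theorem~\ref{thm:main}.

Suppose that $\theta$ is a first-order safety invariant with sums as in the statement, of quantifier rank at most $q\ge1$. Take the database with ids $\mathsf{undef},u,v$. Let $s(p,r)$ be the state that consists of two open orders with keys $u$ and $v$, both with $n=q+1$, together with $p$ items of key $u$ and $r$ items of key $v$, all with $n=0$. The state $s(q+1,q+1)$ is reachable, so it satisfies $\theta$.

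Compare it with $s(q,q+2)$. Swapping $u$ and $v$ is an automorphism of the database, so items of either key satisfy the same filters. Every sum in $\theta$ therefore has the same value in both states, and can be replaced by that integer. The two states differ only in the numbers of copies of two kinds of identical tuples, and all these numbers are at least $q$. In the $q$-round Ehrenfeucht--Fra\"iss\'e game, Duplicator copies every data move and answers each new tuple by a new tuple with the same contents. Hence $s(q,q+2)\models\theta$. From this state, shipping the $q$ items of $u$ and closing its order gives a closed order with $n=1$. This contradicts the choice of $\theta$.

In particular there is no safety universal invariant, so \breach{} cannot return \safe. Let $P_j$ be its $j$-th approximate preimage of $\upsilon_o$. Recall that \breach{} instantiates a universal guard only at the existential index variables, and that $P_{j+1}$ contains the exact preimage of $P_j$. Consider the state reached by \emph{Open} and \emph{Add}. It satisfies $P_1$: if all existential index variables denote the order, the instantiated guard of \emph{Close} does not inspect the item. Hence an initial state satisfies $P_3$, and \breach{} returns \unsafe{} at the latest when it examines $P_3$.
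\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
If $\cK$ is a chain, it gives a hierarchy and Theorem~\ref{thm:main} applies. Otherwise choose $K_0,K_1\in\cK$ and components $a_0\in K_0\setminus K_1$ and $a_1\in K_1\setminus K_0$.

Let $M$ be a deterministic two-counter machine with initial configuration $c_0$. Configurations are triples of numbers, and the successor map $\nxt$ is case-defined. We build an RAB without measures. It has all components that occur in $\cK$, new numeric components $r$ and $t$, and three new numeric components written $\cfg$. Initially $r=2$ everywhere, which means that all tuples are free. The transitions are as follows, for $p\in\{0,1\}$.
\begin{itemize}
\item \emph{Start} chooses a free $f$ and a $d$ with $\forall k\;a_0[k]\ne d$. It sets $r[f]=0$, $t[f]=0$, $\cfg[f]=c_0$ and $a_0[f]=d$.
\item \emph{Step$_p$} chooses $e$ with $r[e]=p$, a free $f$, and a $d$ with $\forall k\;a_{1-p}[k]\ne d$. It sets $r[f]=1-p$, $t[f]=t[e]+1$, $\cfg[f]=\nxt(\cfg[e])$, $a_p[f]=a_p[e]$ and $a_{1-p}[f]=d$.
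\end{itemize}
A state is unsafe if some tuple with $r\in\{0,1\}$ holds a halting configuration. If $M$ halts, the RAB is unsafe, since the memory and the sorts can be taken large enough.

Let $\phi$ be the universal closure of the conjunction of the following clauses, for $p\in\{0,1\}$.
\begin{enumerate}
\item[(I1)] $a[i]=a[j]$, for each component $a$ of $\cK$ other than $a_0,a_1$.
\item[(I2)] $r[i]=r[j]=p\wedge a_p[i]=a_p[j]\to i=j$.
\item[(I3)] $r[i]=p\to t[i]\ge0\wedge(t[i]=0\to\cfg[i]=c_0)$.
\item[(I4)] $r[i]=1-p\wedge t[i]>0\to\sum_{k\sim_{K_p}i}[r[k]=p]\,1\ge1$.
\item[(I5)] $r[i]=1-p\wedge t[i]>0\wedge r[j]=p\wedge a_p[i]=a_p[j]\to t[i]=t[j]+1\wedge\cfg[i]=\nxt(\cfg[j])$.
\end{enumerate}
This is a $\cK$-sentence, and it holds initially. By (I1), $\sim_{K_p}$ is equality of $a_p$.

A transition preserves (I1) and changes only the formerly free tuple $f$. So only the instances of (I2)--(I5) that mention $f$ need checking. Freshness of $d$ gives (I2), and makes (I5) vacuous for $j=f$. Clause (I3) is immediate. For $i=f$, clauses (I4) and (I5) are vacuous after \emph{Start}. After \emph{Step$_p$}, the tuple $e$ witnesses (I4), and by (I2) it is the only possible $j$ in (I5). Hence $\phi$ is inductive.

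Take a state that satisfies $\phi$ and a tuple with $r\in\{0,1\}$. Clauses (I4) and (I5) give a chain of predecessors along which $t$ strictly decreases. The memory is finite, so by (I3) the chain ends at a tuple with $t=0$ and configuration $c_0$. Thus the given tuple holds a configuration of the run of $M$. If $M$ does not halt, $\phi$ is therefore a safety invariant.

A procedure witnessing searchability would return \safe{} exactly when $M$ does not halt. This is impossible, since non-halting is not recursively enumerable \cite{Min}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
Let $\Lambda$ be a conjunction of linear equations in variables $n_j,z_j,s_j$, for $1\le j\le m$. Call $\Lambda$ \emph{solvable} if it has a solution in $\mathbb N$ with $s_j=n_jz_j$ for all $j$. Every Diophantine equation reduces to this form by naming its intermediate products. So the unsolvable instances are not recursively enumerable \cite{Mat}.

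The RAB has integer measure variables $n_j,z_j,s_j$ and integer measure components $c_j$. It also has integer data components $a_j,r_j,\mu$ and an integer data variable $g$. All are initially $0$. One transition requires $g=0$, sets $g$ to $1$, and sets $\mu[e]$ to $1$ for some $e$. The other transitions require $g=1$.
\begin{itemize}
\item \emph{Grow$_j$} increments $z_j$, adds $n_j$ to $s_j$, and increments $c_j[k]$ and $a_j[k]$ for all $k$.
\item \emph{Pick$_j$} changes some $r_j[e]$ from $0$ to $1$, increments $n_j$, and adds $z_j$ to $s_j$.
\end{itemize}
The unsafe formula is $\Lambda$. This safety problem is ordinary. With enough tuples, all natural values of the $n_j,z_j$ are reachable with $s_j=n_jz_j$. So the RAB is unsafe if $\Lambda$ is solvable.

According to the form of atom admitted, let $\theta_j$ be
\[
\forall i\;c_j[i]=z_j,\qquad
\forall i,i'\;c_j[i]=c_j[i'],\qquad\text{or}\qquad
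\forall i,i'\,(c_j[i]=a_j[i]\wedge a_j[i]=a_j[i']).
\]
Let $\phi_1$ be the conjunction of $g=1$, of $\sum_k[\mu[k]=1]\,1=1$, and, for each $j$, of $\theta_j$, $z_j\ge0$ and
\[
z_j=\sum_k[\mu[k]=1]\,c_j[k],\qquad
n_j=\sum_k[r_j[k]=1]\,1,\qquad
s_j=\sum_k[r_j[k]=1]\,c_j[k].
\]
In prenex form, $\phi:=\iota\vee\phi_1$ belongs to the extended class.

In all three cases, $\phi_1$ implies $c_j[k]=z_j$ for every $k$. Hence \emph{Grow$_j$} and \emph{Pick$_j$} preserve $\phi_1$, and they are the only transitions enabled under it. The only transition enabled under $\iota$ establishes $\phi_1$. So $\phi$ is inductive. It implies $n_j,z_j\ge0$ and $s_j=n_jz_j$, and is therefore a safety invariant if $\Lambda$ is unsolvable. Searchability would make the unsolvable instances recursively enumerable.
\end{proof}

\subsection{Results from Section~\ref{sec:layer}}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
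We build one aggregate formula whose models describe the $b$-bounded unsafe runs. Add to the data domain a disjoint sort $(\mathbb Z,<)$ with numerals, for tags, flags and time stamps. Quantifier-free satisfiability remains decidable.

\emph{Preparation.} Write each disjunct of level $0$ as $\exists\ue,\ud\,\forall\uk\,\gamma$, with at least one parameter $e_1$. In the global atoms of every $\gamma$, replace $c[e_r]$ by $\sum_k[k=e_r]\,c[k]$, and likewise for $c'[e_r]$. Replace each measure variable $d$ among the $\ud$ by $\sum_k[k=e_1]\,d[k]$, where $d$ is now an auxiliary measure component of the step. In a step of level $\ell$, all sums then range within the $\sim_\ell$-class of $e_1$. For $\ell\ge1$, the global atoms of $\gamma$ contain only sums and constants.

\emph{The new schema.} The components used by the hierarchy keep a single copy. Every other memory symbol gets an initial and a final copy. A \emph{slot} of level $\ell$ is a pair $(\ell,j)$ with $0\le\ell\le h$ and $1\le j\le b$. For every slot, each tuple stores:
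\begin{itemize}
\item a tag, which is ``unused'' or names a disjunct of level $\ell$, and a time stamp;
\item a copy of each changing component, and of each $\ud$ of the disjuncts of level $\ell$;
\item a flag for each parameter and each filter of these disjuncts, and a measure for each of their summands.
\end{itemize}
Each slot of level $0$ also has a copy of the memory variables.

The value of a component of $k$ \emph{before} a stamp $T$ is its copy in the used slot of $k$ with the greatest stamp $<T$, or its initial copy if there is no such slot. The value \emph{after} $T$ is defined with $\le T$. Values of variables are defined in the same way from the slots of level $0$. These are finite case distinctions on data atoms. Substituting them into an atom and unfolding gives a Boolean combination of data atoms and atoms of the original kind.

\emph{The formula.} It is the conjunction of the following conditions, for all slots $s$, where $\ell$ is the level of $s$.
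\begin{enumerate}
\item Tuples related by $\sim_\ell$ agree on the tag, the stamp and the data-sorted $\ud$ of $s$. A used slot $s$ of $i$ and a used slot $s'$ of $k$ have equal stamps only if $s=s'$ and $i\sim_\ell k$.
\item If slot $s$ of $i$ names a disjunct, then each parameter of that disjunct is flagged in $s$ at exactly one tuple of the $\sim_\ell$-class of $i$.
\item Take any such $i$, and any $\ue$ in its class that carry the respective flags. Read unprimed and primed symbols before and after the stamp of $s$ at $i$, and read $\ud$ from slot $s$. Then, at every tuple of the class, the filter flags and summand measures of $s$ equal the values of the corresponding filters and summands. Moreover, $\forall\uk\,\gamma$ holds when each sum is replaced by the sum of its summand measure over the tuples $k\sim_\ell i$ that carry its filter flag.
\item The initial copies satisfy $\iota$. Each final copy equals the copy in the latest used slot that holds one, or the initial copy if there is none. The final copies satisfy $\upsilon$.
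\end{enumerate}
Conditions 1--3 are universal in the indexes. Their aggregate constraints are group atoms of level $\ell$ in $i$ when $\ell\ge1$, and global atoms when $\ell=0$. Their filters only read flags. Condition~4 is plain. So the conjunction is an aggregate formula over the given hierarchy.

\emph{Correctness.} Given a $b$-bounded unsafe run, record the $j$-th step at a site of level $\ell$ in slot $(\ell,j)$ of all tuples of that site. Use its position in the run as its stamp. This gives a model.

Conversely, in a model, condition~1 says that the used pairs of a slot and a class have distinct stamps. Order them by stamp. The state after one stamp is the state before the next. At a stamp of level $\ell\ge1$, the variables and the tuples outside the class do not change, since they have no used slot with that stamp. Conditions~2 and~3 supply the witnesses and the rest of the named disjunct. So consecutive states are related by $\tau$, and each site has at most $b$ steps. By condition~4, the run leads from $\iota$ to $\upsilon$. Theorem~\ref{thm:sat} decides whether a model exists.
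\end{proof}

\end{document}
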